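# Spliced Records Let Weak Proxies Audit Any Classifier

Claude

*Autonomous unpublished manuscript*

## Abstract

When the sensitive attribute is missing, fairness can be measured with a few weak proxies whose errors are calibrated against each other (Zhu et al., 2023). Such calibration restricts how the audited model depends on the proxies, although the model often reads the same features as they do. This leaves three questions: (1) Can a log of decisions reveal the disparity of an arbitrary model? (2) If not, does it help to query the model on edited records? (3) How many records does the best audit need?

*First*, we show that a very unfair model can produce the same log as a fair one. *Second*, when records consist of fields that are independent given the attribute, we audit any black-box model by splicing together fields from different people. The group-wise decision rates turn out to be the eigenvalues of one observable matrix. *Third*, we determine the optimal number of records. With $C$ weak proxies of strength $\gamma$ and unknown noise, error $\alpha$ requires

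$$\Theta\left(\frac1{\alpha^2}\left[\frac1{r\gamma^2}+\frac1{r(r-1)\gamma^4+C^3\gamma^6}\right]\right)$$

records, where $r$ counts the proxies outside the field that carries the most. For three proxies, the audit is impossible, costs $\gamma^{-6}$, or costs $\gamma^{-4}$, according to whether they read one, two, or three fields.

## 1 Introduction

Group fairness is defined through an attribute that auditors often cannot collect. The usual substitute is a proxy model, such as one that guesses race from a surname. Since accurate guesses invade privacy, Zhu et al. (2023) proposed using three *weak* proxies. Their algorithm learns the proxies' error rates from their agreements and then corrects the measured disparity.

*In terms of validity*, this correction needs the proxies to remain independent after conditioning on the model's decision. Other corrections need the decision to be independent of the proxy given the attribute. Both are assumptions about the model under investigation. A résumé screener that reads first names, surnames and addresses need not satisfy either when the proxies read those entries too. *In terms of cost*, weaker proxies need more data, and to our knowledge the optimal amount has not been determined.

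We ask three questions: (1) Are logs enough when nothing is assumed about the model? (2) Can edited queries replace such assumptions? (3) What is the optimal number of records? Our answers are as follows.

- *Logs can be misleading:* With three independent proxies of accuracy 68.85%, a model with disparity 0.46 can be indistinguishable from a fair coin (Theorem 3.1).
- *An algorithm for every model:* We query records spliced from three donors and weight each answer by a product of matrices. In expectation, the product cancels all splices whose donors belong to different groups (Theorem 4.1). The error depends on neither the feature dimension nor the complexity of the model (Theorem 4.2).
- *Optimal cost:* We prove a matching lower bound for every number of proxies and every placement on the fields (Theorem 4.3, Table 1). With well-spread proxies, an arbitrary model costs no more to audit than a conditionally independent one, up to constants (Corollary 4.4).

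| Placement of three proxies | $r$ | Records for error $\alpha$ |
|---|---|---|
| All on one field | 0 | no number suffices |
| Two on one field, one on another | 1 | $\Theta(\gamma^{-6}\alpha^{-2})$ |
| Each on its own field | 2 | $\Theta(\gamma^{-4}\alpha^{-2})$ |

*Table 1: The cost of auditing an arbitrary model.*

Section 2 sets up the problem, Section 3 treats logs, and Section 4 gives the algorithm and its guarantees. Sections 5 and 6 discuss earlier work and limitations. All proofs are in the Appendix.

## 2 Preliminaries

A record $X$ has a hidden attribute $A\in[M]$ with prior $p$. The target model $f$ is any measurable map from records to $[K]$, where $M,K\ge2$. Let $H[a,k]:=\mathbb P(f(X)=k\mid A=a)$. We use the demographic parity metric of Zhu et al.:

$$\Delta:=\frac1{M(M-1)K}\sum_{a,a'\in[M],\,k\in[K]}\big|H[a,k]-H[a',k]\big|.\tag{1}$$

**Fields and Proxies.** A record $X=(X^1,\dots,X^L)$ consists of *fields* that can be edited separately, such as a first name, a surname, and everything else. There are $C\ge3$ proxies. Proxy $c$ reads one field and outputs $\widetilde A_c\in[M]$. A proxy is *spare* for each field that it does not read. If $C_\ell$ proxies read field $\ell$, then every field has at least

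$$r:=C-\max_\ell C_\ell$$

spare proxies.

**Requirement 2.1** (Independence between Proxies). Given $A$, the outputs $\widetilde A_1,\dots,\widetilde A_C$ are i.i.d., with transition matrix $T[a,\tilde a]:=\mathbb P(\widetilde A_c=\tilde a\mid A=a)$.

**Requirement 2.2** (Informativeness). The smallest singular value of $T$ is at least $\gamma>0$, and $\min_ap_a\ge p_0$.

**Requirement 2.3** (Independence between Fields). Given $A$, the fields $X^1,\dots,X^L$ are independent.

A symmetric binary proxy of accuracy $(1+\gamma)/2$ has strength $\gamma$. Requirement 2.3 is the usual multi-view assumption, of the kind used to combine names and geography into race proxies (Voicu, 2018). It allows any dependence within a field. None of the requirements involves $f$.

**Audits.** An audit receives $N$ i.i.d. records $x_1,\dots,x_N$ and their proxy outputs. It may evaluate $f$ on any *splice* $(x^1_{i_1},\dots,x^L_{i_L})$. It knows $\gamma$, $p_0$ and which field each proxy reads, but it does not know $T$ or $p$.

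An audit is *$\alpha$-accurate* if $\mathbb P(|\widehat\Delta-\Delta|\le\alpha)\ge2/3$ for every $f$ and for all distributions and proxies meeting the requirements. Let $N^*(\alpha)$ be the least $N$ for which such an audit exists.

We fix $0<p_0\le1/(3M)$. Constants in $O(\cdot)$, $\Theta(\cdot)$, $\lesssim$ and $\asymp$ depend only on $M,K,p_0$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $e_a$ for the standard basis vectors.

## 3 Decision Logs Can Be Misleading

The *log* consists of the sampled records, their proxy outputs, and the decisions $f(x_i)$ on the unedited records. It is insufficient even when every proxy has its own field.

**Theorem 3.1** (Failure of Logs). *Let $M=K=2$ and $p=(\frac12,\frac12)$. Let each proxy read its own field and be correct with probability $(1+\gamma)/2<1$ in both groups. Let $D$ be the total variation distance between the two groups' laws of $(\widetilde A_1,\dots,\widetilde A_C)$. For every integer $d\ge1$, there are two distributions over instances meeting Requirements 2.1–2.3 such that:*

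1. *Every instance of the first has $\Delta=0$, and every instance of the second has $\Delta=1-D$.*
2. *In every instance, $f(X)$ is a fair coin independent of $(\widetilde A_1,\dots,\widetilde A_C)$.*
3. *The two resulting laws of a log of $N$ records are within total variation distance $N^2/(2d)$.*

Here $d$ is the number of values of one feature, so it can be exponential in the record length. Unless $N\gtrsim\sqrt d$, every estimator based on the log errs by at least $(1-D)/2$ on some instance, with probability close to one half or more.

**Case Study.** For three proxies, $D=(3\gamma-\gamma^3)/2$. The average proxy accuracy that Zhu et al. report on COMPAS is 68.85%, which gives $\gamma=0.377$ and $1-D\approx0.46$. By item 2, the direct proxy estimate and both their Global and Local estimates converge to zero on our unfair instances.

These instances have proxies that are i.i.d. given $A$, and their local transition matrices $T_k[a,\tilde a]:=\mathbb P(\widetilde A_c=\tilde a\mid A=a,f(X)=k)$ are informative. The zero-error guarantee of Zhu et al. (Theorem 4.6) must therefore be read with independence given $(A,f(X))$, which is what their moment equations use. Our example is a worst case and does not contradict their experiments.

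## 4 Spliced Records Suffice

### 4.1 Proposed Algorithm

Suppose a donor contributes just one field to a query. The model cannot see that donor's spare proxies, so their errors are independent of its answer, given the donors' attributes. The difficulty is that a splice represents a real group only when all its donors belong to that group. We enforce this with matrix weights.

**Reduction to Three Fields.** Assume $r\ge1$. If $L<3$, add constant fields. While $L>3$, merge the two fields with the fewest proxies; the merged field carries at most $C/2$ of them. In the end, the set $O_\ell$ of spare proxies of each field $\ell\in[3]$ has size at least $\min(r,\lceil C/2\rceil)$. This is at least $r/2$, and it is at least 2 if $r\ge2$.

**Matrix Weights.** For nonempty $J\subseteq[C]$, let $z_J:=|J|^{-1}\sum_{c\in J}e_{\widetilde A_c}$. Split $[C]$ as evenly as possible into $J_1,J_2,J_3$, and define

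$$B:=\mathbb E\big[z_{J_1}z_{J_2}^\top\big],\qquad S(y):=\mathbb E\big[(z_{J_3}^\top y)\,z_{J_1}z_{J_2}^\top\big]\quad(y\in\mathbb R^M).$$

The donor of field $\ell$ receives one of two weights:

$$\textsf{Pair}:\ W_\ell:=z_{O_\ell'}\,z_{O_\ell''}^\top B^{-1},\qquad\qquad\textsf{Single}:\ W_\ell:=S(B^{-1}z_{O_\ell})\,B^{-1}.\tag{2}$$

Pair requires $r\ge2$ and splits $O_\ell$ as evenly as possible into $O_\ell'$ and $O_\ell''$.

**Theorem 4.1** (Closed-form Relationship). *Take three independent records. Let $X^\star$ be the splice that takes field $\ell$ from record $\ell$, and compute $W_\ell$ on record $\ell$. Under Requirements 2.1–2.3, for either weight and every $f$,*

$$Q_k:=\mathbb E\big[\mathbb 1\{f(X^\star)=k\}\,W_1W_2W_3\big]=T^\top\operatorname{diag}(H[:,k])\,T^{-\top}.$$

**Insights.** Given $A=a$, the mean of a weight is $1/p_a$ times a projection associated with group $a$. The projections of different groups multiply to zero, which removes the mixed splices. The eigenvalues of $Q_k$ are then the entries of $H[:,k]$. Their order is unknown, but (1) does not depend on it. We therefore need no estimate of $T$ or $p$, no eigenvectors, and no eigengap.

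**Algorithm.** Averaging over all splices would take cubically many queries, and the weights are too noisy for naive subsampling. Algorithm 1 first denoises them by regressing on the model's own answers.

> **Algorithm 1: Spliced audit** (parameters $n\ge m$)
>
> 1. Divide $4n$ records into one calibration batch and three donor batches, each of size $n$.
> 2. Estimate $B$ and $S$ by sample means on the calibration batch, and output 0 if $\widehat B$ is singular. Plug the estimates into (2) to get the weight $w_{\ell,i}$ of donor $i$ in batch $\ell$.
> 3. Let $\phi_k(i_1,i_2,i_3)$ indicate that $f$ returns $k$ on the splice that takes field $\ell$ from donor $i_\ell$ of batch $\ell$. An *$\ell$-slice* is the vector in $\{0,1\}^n$ obtained by varying $i_\ell$ and fixing the other two indices.
> 4. Draw $\tau$ uniformly from $[m]$. For each $\ell$, query $\tau$ independent uniformly random $\ell$-slices.
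> 5. For each $k$ and $\ell$, view each matrix entry of $(w_{\ell,i})_{i\in[n]}$ as a vector in $\mathbb R^n$. Project it orthogonally onto the span of these slices of $\phi_k$. Call the result $(\bar w_{\ell,i})_{i\in[n]}$.
> 6. Query $m$ independent uniform triples. Let $\widehat Q_k$ be the average of $\phi_k(i_1,i_2,i_3)\,\bar w_{1,i_1}\bar w_{2,i_2}\bar w_{3,i_3}$ over them.
> 7. Let $\widehat H[:,k]$ list the real parts of the eigenvalues of $\widehat Q_k$. Output (1) evaluated at $\widehat H$.

### 4.2 Theoretical Guarantee

Define

$$u:=1+\frac6{C\gamma^2},\qquad v:=1+\frac6{r\gamma^2},\qquad\kappa:=\begin{cases}v^2&\text{for Pair},\\ v+u^3&\text{for Single}.\end{cases}$$

**Theorem 4.2** (Error Upper Bound). *There is a constant $c$ such that, for every $\alpha\in(0,1)$, Algorithm 1 with $m=\lceil c/\alpha^2\rceil$ and $n=\lceil\kappa m\rceil$ is $\alpha$-accurate. It uses $O(\kappa/\alpha^2)$ records and $O(1/\alpha^2)$ queries per record.*

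Our main result is that the better of the two weights is optimal whenever the proxies are weak. For symmetric binary proxies, $C\gamma^2\lesssim1$ is the range in which all the proxies together still leave $A$ uncertain.

**Theorem 4.3** (Optimal Number of Records). *There is a constant $\alpha_0>0$ such that the following holds for all $\alpha\le\alpha_0$, $\gamma\le1/4$ and $3\le C\le\gamma^{-2}$, and for every placement of the proxies. If $r=0$, no audit is $\alpha$-accurate. If $r\ge1$, then*

$$\boxed{\,N^*(\alpha)\asymp\frac1{\alpha^2}\left(\frac1{r\gamma^2}+\frac1{r(r-1)\gamma^4+C^3\gamma^6}\right).}$$

*The lower bounds hold even if the audit knows $f$ completely.*

The first term is the cost of detecting a correlation between the decision and the attribute, for which only spare proxies can be trusted. The second is the cost of converting that correlation into a difference of rates, which depends on the unknown group sizes. Information for this conversion comes from pairs of spare proxies combined with the decision, and from triples of arbitrary proxies.

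We next compare with the two assumptions on $f$ used in earlier work.

**Corollary 4.4.** *In the range of Theorem 4.3:*

1. *Even if $f(X)$ is promised to be independent of the proxies given $A$, an audit needs $N\gtrsim\alpha^{-2}(C\gamma^2)^{-2}$. When $r\ge C/2$, Algorithm 1 attains this order without the promise.*
2. *Let $M=K=2$. Consider an estimator that uses only decisions and proxy outputs. Suppose it is $\alpha$-accurate whenever the proxies are i.i.d. given $(A,f(X))$, every $T_k$ has smallest singular value at least $\gamma$, and $\min_ap_a\ge p_0$. Then it needs $N\gtrsim\alpha^{-2}(C\gamma^2)^{-3}$.*

Item 2 is the setting of Local calibration, which neither contains nor is contained in ours. With three proxies, every method in that setting needs order $\gamma^{-6}$ records, whereas splicing three independent fields needs order $\gamma^{-4}$.

Finally, Theorem 4.1 is stable under small violations of Requirement 2.3.

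**Proposition 4.5** (Nearly Independent Fields). *Let the law $\mathcal D$ of $(A,X)$ meet Requirements 2.1–2.2. Let $\mathcal D'$ have the same prior and the same conditional law of each field, but with the fields independent given $A$. Suppose $\chi^2(\mathcal D\|\mathcal D')\le\epsilon^2$. Put $\eta=\epsilon v$ for Pair and $\eta=\epsilon\sqrt v$ for Single. If $\eta\le1$, then Step 7 applied to the population matrices $Q_k$ returns $\Delta\pm O(\eta)$.*

### 4.3 Guidelines for Practitioners

**How to Place the Proxies.** Spread them over fields that can be edited separately and are plausibly independent within each group. Additional weak proxies on a single field never remove the obstruction at $r=0$.

**Which Weight to Use.** Pair attains the optimal order when $r(r-1)\ge C^3\gamma^2$, and Single attains it otherwise. Single has the better bound in Proposition 4.5.

**Other Uses.** If labels $Y$ are observed and the requirements hold given each $Y=y$, running Algorithm 1 within each label class estimates equalized odds and equal opportunity. The median of $O(\log(|\mathcal C|/\beta))$ independent runs is accurate for all models in a finite class $\mathcal C$ with probability $1-\beta$, by Hoeffding's inequality and a union bound. It therefore remains valid for a model selected from $\mathcal C$ to pass the audit.

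## 5 Related Work

**Fairness with Imperfect Sensitive Attributes.** Chen et al. (2019), Awasthi et al. (2021) and Xin et al. (2026) analyze the bias of proxy-based estimates. Existing corrections use a known noise mechanism (Mozannar et al., 2020), exclude a direct effect of the surname on the decision (McCartan et al., 2023), or calibrate within each decision class (Zhu et al., 2023). Without such assumptions, Kallus et al. (2022) show that the joint law of decisions and proxies only partially identifies the disparity. The coupling in Theorem 3.1 is of their type. We add that the obstruction survives independent fields and observation of entire records.

**Audits with Queries.** Editing names is the method of correspondence studies (Bertrand and Mullainathan, 2004). These measure the effect of the edit, which can be zero for a model with a large disparity. Yan and Zhang (2022) and Goyal et al. (2026) study the value of queries and model access when the attribute is observed.

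**Multi-view Mixtures.** Three informative, conditionally independent views identify a mixture (Hall and Zhou, 2003; Allman et al., 2009). For a known $f$ and three such fields, identifiability of $\Delta$ is therefore classical. So is recovering the conditional means of a function of *one* view as eigenvalues (Anderson, 1954; Anandkumar et al., 2012; Bonhomme et al., 2016), and our Pair weight comes from that construction.

The closest dimension-free guarantee we know is that of Steinhardt and Liang (2016). They estimate risk without labels when the loss is additive over the views, or is a given sum of products, with a sample size polynomial in a conditioning parameter. Multiplying weights across donors removes the structural condition on the function, and Theorem 4.3 gives the optimal dependence on proxy strength.

We borrow several other ideas. Averaging over recombined samples underlies multi-sample U-statistics and product-form estimators (Kuntz et al., 2022). Regressing one view's noisy label on another view is the idea of co-training (Blum and Mitchell, 1998), and our analysis of that step is an energy argument in the style of Frieze and Kannan (1999). Sixth-power costs from weak third moments also arise for hidden Markov models (Abraham et al., 2023).

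## 6 Conclusions and Discussions

Weak proxies can measure the fairness of an arbitrary model if the auditor can recombine conditionally independent fields. Up to constants, the placement of the proxies affects the cost only through $r$.

Our results are theoretical, and we report no experiments. Requirement 2.3 is substantive, and the model must answer spliced queries by the same rule that it uses in deployment. We have not optimized the number of queries or the dependence on $M$, $K$ and $p_0$.

## Ethics Statement

Algorithm 1 outputs one aggregate number, but we claim no privacy guarantee against the auditor. If the target model reveals the attribute, the denoised weights can be more informative than the proxies. They should be treated as sensitive data.

## Appendix: Proofs

### A.1 Proof for Theorem 3.1

Encode $A$ as a uniform sign $Z$ and the proxy outputs as $x\in\{\pm1\}^C$. For $J\subseteq[C]$, write

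$$\lambda_\theta(x_J):=\prod_{c\in J}(1+\gamma\theta x_c).$$

Densities and integrals over signs are taken with respect to the uniform probability measure. Given $Z=\theta$, the density of $x$ is $\lambda_\theta(x)$. Put $\psi:=\min(\lambda_1,\lambda_{-1})$, so that $\int\psi=1-D$.

An instance is indexed by $\delta\in\{0,1\}$ and a key $(s_j,y_j)_{j\in[d]}\in(\{\pm1\}\times[0,1))^d$. Draw $R$ uniformly from $[d]$ and $V$ uniformly from $[0,1)$, independently of everything else. Field 1 is $(x_1,R,s_RZ,V)$, and field $c\ge2$ is $x_c$. Requirements 2.1–2.3 hold for every key.

The model uses the key to recover $Z$ and to compute $V':=(V+y_R)\bmod1$. It outputs $b=1$ if

$$V'<\tfrac12\big(1+\delta Z\psi(x)/\lambda_Z(x)\big),$$

and $b=-1$ otherwise. For every key, $V'$ is uniform and independent of $(Z,x)$. Hence the density of $(x,b)$ given $Z=\theta$ is $\lambda_\theta(x)+\delta\theta b\psi(x)$.

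Integrating over $x$ gives $\Delta=\delta(1-D)$, which is item 1. Averaging over $\theta$ removes the term containing $b$, which gives item 2.

For item 3, draw the key uniformly. The indices $R_1,\dots,R_N$ are distinct except with probability at most $N^2/(2d)$. Given distinct indices, the pairs $(s_{R_i}Z_i,V_i)$ are i.i.d. uniform and independent of $(Z_i,x_i,V_i')_{i\le N}$, because each record uses a fresh part of the key. The pairs $(x_i,b_i)$ are then i.i.d., with a law that does not depend on $\delta$. So the two logs have the same conditional law. ∎

For the case study, note that $\psi$ is even. Thus $\mathbb E[Zx_c\mid Z,b]=\gamma/(1+\delta Zb(1-D))>0$, and each $T_k$ has diagonal entries above $1/2$.

### A.2 Proof for Theorem 4.1

Let $\Lambda:=\operatorname{diag}(p)$, $E_a:=e_ae_a^\top$ and $\xi_J:=T^{-\top}z_J$. For a weight or a product of weights, write $W^\circ:=T^{-\top}WT^\top$.

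We have $\mathbb E[e_{\widetilde A_c}\mid A=a]=T^\top e_a$ and $\|T^{-\top}e_{\widetilde A_c}\|\le1/\gamma$. Requirement 2.1 therefore gives

$$\mathbb E[\xi_J\mid A=a]=e_a,\qquad\mathbb E\big[\|\xi_J\|^2\mid A=a\big]\le1+\frac1{|J|\gamma^2}.\tag{3}$$

Disjoint sets $J$ give conditionally independent vectors. It follows that

$$B=T^\top\Lambda T,\qquad S(T^{-1}y)=T^\top\Sigma(y)T,\qquad\text{where }\Sigma(y):=\sum_ap_ay_aE_a.$$

Substituting into (2), with $G:=\Lambda^{-1}$,

$$W_\ell^\circ=\xi_{O_\ell'}\xi_{O_\ell''}^\top G\quad(\textsf{Pair}),\qquad W_\ell^\circ=\Sigma(G\xi_{O_\ell})\,G\quad(\textsf{Single}).\tag{4}$$

In both cases $\mathbb E[W_\ell^\circ\mid A=a]=E_a/p_a$.

By Requirement 2.3, a donor's weight is independent of the donated field given the donor's attribute. Conditioning on the three donors' attributes yields

$$Q_k^\circ=\sum_{a_1,a_2,a_3}\mathbb P\big(f(X^\star)=k\mid a_1,a_2,a_3\big)\,E_{a_1}E_{a_2}E_{a_3}.$$

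Only the terms with $a_1=a_2=a_3=a$ are nonzero. For these, $X^\star$ has the law of $X$ given $A=a$, again by Requirement 2.3. Hence $Q_k^\circ=\operatorname{diag}(H[:,k])$. ∎

### A.3 Proof for Theorem 4.2

Conjugation by $T^\top$ preserves eigenvalues and commutes with products, averages and the projections in Step 5. We therefore analyze every weight in the coordinates $W^\circ$ and drop the superscript.

**Calibration.** The sets $J_1,J_2,J_3$ have size at least $C/6$, and the sets in (4) have size at least $r/6$. The second moments in (3) are thus at most $u$ and $v$, respectively. Also $u\le v$.

Let $\widehat\Lambda$ and $\widehat\Sigma(y)$ be the calibration averages of $\xi_{J_1}\xi_{J_2}^\top$ and $(\xi_{J_3}^\top y)\xi_{J_1}\xi_{J_2}^\top$. The estimated weights are given by (4), with $\widehat G:=\widehat\Lambda^{-1}$ and $\widehat\Sigma$ in place of $G$ and $\Sigma$. Viewing $\Sigma$ as a three-way array, (3) gives

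$$\mathbb E\|\widehat\Lambda-\Lambda\|^2\le\frac{u^2}n\le\frac1m,\qquad\text{and, for Single,}\qquad\mathbb E\|\widehat\Sigma-\Sigma\|^2\le\frac{u^3}n\le\frac1m.$$

By Markov's inequality, the errors relevant to the chosen weight are at most $4/\sqrt m$ with probability at least $7/8$. Fix such a calibration batch. Take $c$ large enough that $4/\sqrt m\le p_0/2$. Then $\widehat G$ exists and has operator norm at most $2/p_0$, and

$$\|\widehat G-G\|=\|\widehat G(\Lambda-\widehat\Lambda)G\|\lesssim m^{-1/2}.$$

Given $A=a$, an estimated weight $w$ has mean $E_a\widehat G$ for Pair and $\widehat\Sigma(\widehat Ge_a)\widehat G$ for Single. With (3), this gives

$$\big\|\mathbb E[w\mid A=a]-E_a/p_a\big\|\lesssim m^{-1/2},\qquad\mathbb E\big[\|w\|^2\mid A=a\big]\lesssim\kappa.\tag{5}$$

**Two Norms.** Fix $k$ and write $\phi=\phi_k$. For an array $w=(w_i)_{i\in[n]}$ of scalars or matrices, and for $\sigma\in\mathbb R^n$, put

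$$\|w\|_n^2:=\frac1n\sum_i\|w_i\|^2,\qquad\langle\sigma,w\rangle:=\frac1n\sum_i\sigma_iw_i.$$

Let $|w|_\ell^2$ be the average of $\|\langle\sigma,w\rangle\|^2$ over all $n^2$ $\ell$-slices $\sigma$. Then $|\cdot|_\ell$ is a seminorm. Since $\|\sigma\|_n\le1$, it satisfies $|w|_\ell\le\|w\|_n$. Define

$$F(w_1,w_2,w_3):=n^{-3}\sum_{i_1,i_2,i_3}\phi(i_1,i_2,i_3)\,w_{1,i_1}w_{2,i_2}w_{3,i_3}.$$

Sum over $i_\ell$ first, and then apply submultiplicativity and Cauchy–Schwarz. For each $\ell$, we obtain

$$\|F(w_1,w_2,w_3)\|\le|w_\ell|_\ell\prod_{j\ne\ell}\|w_j\|_n.\tag{6}$$

**Denoising.** Let $\mathcal F$ be generated by the donors' attributes $a_{\ell,i}$, their donated fields, and the random choices in Step 4. It determines $\phi$ and the projections $P_\ell$ of Step 5. Decompose

$$w_{\ell,i}=\omega_{\ell,i}+\beta_{\ell,i}+\zeta_{\ell,i},$$

where $\omega_{\ell,i}:=E_{a_{\ell,i}}/p_{a_{\ell,i}}$ is the ideal weight and $\zeta_{\ell,i}:=w_{\ell,i}-\mathbb E[w_{\ell,i}\mid a_{\ell,i}]$ is the noise. By (5), $\|\beta_\ell\|_n^2\lesssim1/m$. By Requirement 2.3 and (5), given $\mathcal F$ the $\zeta_{\ell,i}$ are independent and centered, with second moments $O(\kappa)$.

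Suppressing $\ell$, we have $\bar w-\omega=P\beta+P\zeta-(I-P)\omega$. We bound the three terms in turn.

*Bias.* We have $|P\beta|^2\le\|\beta\|_n^2\lesssim1/m$.

*Noise.* For every slice $\sigma$,

$$\mathbb E\big[\|\langle\sigma,P\zeta\rangle\|^2\mid\mathcal F\big]=\frac1{n^2}\sum_i(P\sigma)_i^2\,\mathbb E\big[\|\zeta_i\|^2\mid\mathcal F\big]\lesssim\frac\kappa n\le\frac1m.$$

Since $P$ has rank at most $m$, we also have

$$\mathbb E\big[\|P\zeta\|_n^2\mid\mathcal F\big]=\frac1n\sum_iP_{ii}\,\mathbb E\big[\|\zeta_i\|^2\mid\mathcal F\big]\lesssim\frac{\kappa m}n\le1.$$

*Approximation.* Fix the donors, and let $\sigma_1,\sigma_2,\dots$ be independent uniform slices. Let $\rho_t$ be the residual of $\omega$ after projection onto the span of the first $t$ slices. Let $\sigma^\perp$ be the component of $\sigma_{t+1}$ orthogonal to that span. If $\sigma^\perp\neq0$, then

$$\|\rho_t\|_n^2-\|\rho_{t+1}\|_n^2=\frac{\|\langle\sigma^\perp,\rho_t\rangle\|^2}{\|\sigma^\perp\|_n^2}\ge\|\langle\sigma_{t+1},\rho_t\rangle\|^2.$$

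If $\sigma^\perp=0$, the two outer expressions both vanish. The expectation of the right side is $\mathbb E|\rho_t|^2$. Summing over $t\in[m]$ and using that $\tau$ is uniform gives

$$\mathbb E|\rho_\tau|^2\le\frac{\|\omega\|_n^2}m\le\frac1{p_0^2m}.$$

Together these bounds show that

$$\mathbb E\,|\bar w_\ell-\omega_\ell|_\ell^2\lesssim\frac1m,\qquad\mathbb E\big[\|\bar w_\ell\|_n^2\mid\mathcal F\big]\lesssim1\ \text{ almost surely}.\tag{7}$$

**Error of $\widehat Q_k$.** The arrays $\bar w_1,\bar w_2,\bar w_3$ are independent given $\mathcal F$. By (7), the sampling in Step 6 contributes

$$\mathbb E\|\widehat Q_k-F(\bar w_1,\bar w_2,\bar w_3)\|^2\le\frac1m\,\mathbb E\prod_\ell\|\bar w_\ell\|_n^2\lesssim\frac1m.$$

Next, $F(\bar w_1,\bar w_2,\bar w_3)-F(\omega_1,\omega_2,\omega_3)$ equals

$$F(\bar w_1-\omega_1,\bar w_2,\bar w_3)+F(\omega_1,\bar w_2-\omega_2,\bar w_3)+F(\omega_1,\omega_2,\bar w_3-\omega_3).$$

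By (6), (7) and conditional independence, each term has second moment $O(1/m)$.

Finally, $F(\omega_1,\omega_2,\omega_3)$ is an average of $n^3$ terms of norm at most $p_0^{-3}$. As in A.2, each has mean $D_k:=\operatorname{diag}(H[:,k])$. Two terms are independent unless they share a donor, which happens for at most a fraction $3/n$ of the pairs. The mean squared error of this average is therefore $O(1/n)$. In total,

$$\mathbb E\|\widehat Q_k-D_k\|^2\lesssim1/m.$$

**Eigenvalues.** We use an argument of Kahan (1975). Choose a unitary $U$ such that $U^*\widehat Q_kU$ is upper triangular, and let $\hat h$ list the real parts of its diagonal. Put $D':=U^*D_kU$ and $E':=U^*(\widehat Q_k-D_k)U$.

Below the diagonal, $D'=-E'$. On the diagonal, $D'_{aa}-\hat h_a=-\operatorname{Re}E'_{aa}$. Since $D'$ is Hermitian,

$$\|D'-\operatorname{diag}(\hat h)\|^2\le2\|E'\|^2=2\|\widehat Q_k-D_k\|^2.$$

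The Hoffman–Wielandt (1953) inequality states that the sorted eigenvalue lists of two Hermitian matrices differ, in Euclidean norm, by at most the Frobenius distance between the matrices. Hence the sorted lists $\hat h$ and $H[:,k]$ differ by at most $\sqrt2\,\|\widehat Q_k-D_k\|$.

**Wrap-up.** The metric (1) is unchanged by sorting each column, so

$$|\widehat\Delta-\Delta|\le2\sqrt2\,\max_k\|\widehat Q_k-D_k\|.$$

By Markov's inequality, this is $O(m^{-1/2})$ with conditional probability at least $7/8$. For large $c$, the error is at most $\alpha$ with overall probability at least $3/4$. The algorithm uses $4n$ records and at most $3nm+m$ queries. ∎

### A.4 Proof for Theorem 4.3

**Upper Bound.** Since $r\gamma^2\le C\gamma^2\le1$, we have $u\le7/(C\gamma^2)$ and $v\le7/(r\gamma^2)$. If $r(r-1)\gamma^4\ge C^3\gamma^6$, then $r\ge2$, and Pair has $\kappa\lesssim1/(r(r-1)\gamma^4)$. Otherwise Single has $\kappa\lesssim1/(r\gamma^2)+1/(C^3\gamma^6)$. In both cases Theorem 4.2 gives the claim.

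**A Hard Family.** We first take $M=K=2$ and use the notation $\lambda_\theta$ of A.1. Let field 1 carry the most proxies. Let $I$ be the set of those proxies and $O:=[C]\setminus I$, so that $|O|=r$.

For $t\in[3/2,2]$, encode the attribute as

$$Z=\begin{cases}t&\text{with probability }\pi(t):=1/(1+t^2),\\-1/t&\text{otherwise}.\end{cases}$$

The moments $\mu_j(t):=\mathbb EZ^j$ satisfy $\mu_0=1$, $\mu_1=0$ and $\mu_2=1$ for every $t$. Since $|Z|\le2$ and $|\pi'|\le1/2$, for $j\ge1$ we have

$$|\mu_j|\le2^j,\qquad|\mu_j'|\le2^j+j2^{j-1}\le4^j.\tag{8}$$

Define $\psi(x_I):=\min(\lambda_2(x_I),\lambda_{-2}(x_I))$ and $\bar\psi:=\int\psi$. Since $\log\lambda_\theta$ is concave in $\theta$, we have $\psi\le\lambda_\theta$ for $|\theta|\le2$. The product $\lambda_2\lambda_{-2}$ equals the constant $(1-4\gamma^2)^{|I|}$, so $\psi\le1$. By Cauchy–Schwarz,

$$e^{-5}\le(1-4\gamma^2)^{|I|}\le\int\psi\cdot\int\max(\lambda_2,\lambda_{-2})\le2\bar\psi.$$

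For $\delta\in[0,1/4]$, let $(x,b)\in\{\pm1\}^{C+1}$ have the following density given $Z=\theta$:

$$\big(\lambda_\theta(x_I)+\delta\theta b\,\psi(x_I)\big)\,\lambda_\theta(x_O).\tag{9}$$

It integrates to one. It is at least $\lambda_\theta(x)/2$, because $|\delta\theta|\le1/2$.

Field 1 is $(x_I,b)$, and each other field consists of the $x_c$ of its own proxies. Proxy $c$ outputs $x_c$, and $f$ outputs $b$. The proxies and $f$ are the same throughout the family, so neither queries nor knowledge of $f$ can help the audit.

**The Requirements Hold.** The product form of (9) gives Requirement 2.3. Averaging over $b$ gives Requirement 2.1, and the rows of $T$ are $(\frac{1+\gamma\theta}2,\frac{1-\gamma\theta}2)$.

Put $s:=t-1/t$, so that $s\ge5/6\ge2\gamma$. Then $\det T=\gamma(t+1/t)/2=\gamma\sqrt{1+s^2/4}$. The squared largest singular value of $T$ is at most its largest row sum times its largest column sum, which is $1+\gamma s/2\le1+s^2/4$. The smallest singular value is thus at least $\gamma$. Both priors are at least $1/5$, so Requirement 2.2 holds.

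**Disparity and Observed Law.** From (9), $\mathbb P(b=1\mid Z=\theta)=(1+\delta\theta\bar\psi)/2$. Therefore

$$\Delta(t,\delta)=\tfrac12\,\bar\psi\,\delta\,(t+1/t).\tag{10}$$

Write $x^U:=\prod_{c\in U}x_c$. A record has density

$$q_{t,\delta}=\sum_{U\subseteq[C]}\gamma^{|U|}\mu_{|U|}(t)\,x^U+\delta b\,\psi(x_I)\sum_{U\subseteq O}\gamma^{|U|}\mu_{|U|+1}(t)\,x^U.\tag{11}$$

By Jensen's inequality and the bound $\log(1+y)\ge y-y^2$ for $|y|\le1/2$,

$$q_{t,\delta}\ge\tfrac12\,\mathbb E\lambda_Z(x)\ge\tfrac12e^{-C\gamma^2}\ge\frac1{2e}.$$

Any two members of the family thus satisfy $\chi^2(q\|q')\le2e\int(q-q')^2$.

Suppose two members have disparities more than $2\alpha$ apart. An $\alpha$-accurate audit distinguishes them, so their $N$-fold products are at total variation distance at least $1/3$. Pinsker's inequality and $\mathrm{KL}\le\chi^2$ then give

$$N\int(q-q')^2\gtrsim1.\tag{12}$$

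We apply this to two pairs. We use that the $x^U$ are orthonormal, that $\psi\le1$, and that $\sum_{j\ge d}\binom nj y^j\le\binom nd y^de^{ny}$ for $y\ge0$.

**First Pair.** Compare $(t,\delta)=(2,0)$ with $(2,\delta)$. By (10), some $\delta\asymp\alpha$ separates the disparities by more than $2\alpha$, and $\delta\le1/4$ if $\alpha_0$ is small. Since $\mu_1=0$, (8) and (11) give

$$\int(q_{2,\delta}-q_{2,0})^2\le4\delta^2\sum_{j\ge1}\binom rj(4\gamma^2)^j\lesssim\alpha^2r\gamma^2.$$

If $r=0$, the two laws coincide and no audit is accurate. Otherwise (12) gives $N\gtrsim1/(\alpha^2r\gamma^2)$.

**Second Pair.** Compare $(2,\frac14)$ with $(2-h,\frac14)$. The derivative of $t+1/t$ is at least $5/9$ on $[3/2,2]$. So some $h\asymp\alpha$ separates the disparities by more than $2\alpha$, and $h\le1/2$ if $\alpha_0$ is small.

The moments $\mu_0,\mu_1,\mu_2$ do not depend on $t$, and the two parts of (11) are orthogonal because of the factor $b$. By (8),

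$$\int(q_{2,1/4}-q_{2-h,1/4})^2\le h^2\sum_{j\ge3}\binom Cj(16\gamma^2)^j+h^2\sum_{j\ge2}\binom rj(16\gamma^2)^j\lesssim\alpha^2\big(C^3\gamma^6+r(r-1)\gamma^4\big).\tag{13}$$

Now (12) gives the second term of the theorem. The larger of our two lower bounds is at least half their sum.

**General $M$ and $K$.** Use the construction above with probability $2/M$. Give each group $a\ge3$ probability $1/M$. In such a group, let every proxy output $a$ and let $b$ be a fair coin. The model uses only two of the $K$ classes.

The matrix $T$ gains an identity block, and all priors are at least $2/(5M)\ge p_0$, so the requirements still hold. Every $\chi^2$-divergence is multiplied by $2/M$. The new groups have decision rate $1/2$, which lies between the rates of the first two groups, so (10) is multiplied by $4/(MK)$. Only the constants change. ∎

### A.5 Proof for Corollary 4.4

For item 1, use the family of A.4 with $I=\emptyset$, $O=[C]$ and $\psi=1$. By (9), $b$ is then independent of $x$ given $Z$, so it can be placed in any field. The right side of (13) becomes $O(\alpha^2C^2\gamma^4)$, and (12) gives the lower bound. If $r\ge C/2$, then $r\ge2$, and Pair has $\kappa\lesssim(C\gamma^2)^{-2}$.

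For item 2, let the decision $b$ be a fair coin. Draw $Z$ as in A.4, with $t=2$ if $b=-1$ and $t=2-h$ if $b=1$. Set $A=1$ when $Z>0$ and $A=2$ otherwise, and draw $x$ from $\lambda_Z$. The stated assumptions hold by the computations in A.4.

At $h=0$ the disparity is zero. For $0<h\le1/2$,

$$\Delta=\frac{|\operatorname{Cov}(\mathbb 1\{b=1\},\mathbb 1\{A=1\})|}{p_1p_2}\ge\pi(2-h)-\pi(2)\ge\frac{4h}{25}.$$

Given $b$, the density of $x$ is the first sum in (11). The $\chi^2$-divergence between the two laws is therefore $O(h^2C^3\gamma^6)$. Taking $h\asymp\alpha$ and arguing as for (12) proves the claim. ∎

### A.6 Proof for Proposition 4.5

The law of $(A,\widetilde A_1,\dots,\widetilde A_C)$ is the same under $\mathcal D$ and $\mathcal D'$. The two laws therefore define the same weights, with the same second moments.

Consider the matrix-valued measure $\nu_\ell(\cdot):=\mathbb E_{\mathcal D}[W_\ell^\circ\,\mathbb 1\{X^\ell\in\cdot\}]$, and define $\nu_\ell'$ likewise under $\mathcal D'$. By A.2, $\nu_\ell'=\sum_a\mathbb P(X^\ell\in\cdot\mid A=a)E_a$, which has total variation at most $M$. By Cauchy–Schwarz, (3) and (4), the total variation of $\nu_\ell-\nu_\ell'$ is at most

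$$\epsilon\,\big(\mathbb E\|W_\ell^\circ\|^2\big)^{1/2}\lesssim\eta.$$

We have $Q_k^\circ=\int\mathbb 1\{f=k\}\,d\nu_1\,d\nu_2\,d\nu_3$. Since $\eta\le1$, replacing the three measures by the $\nu'_\ell$ one at a time changes this integral by $O(\eta)$. By Theorem 4.1, the result is $\operatorname{diag}(H'[:,k])$, where $H'$ is computed under $\mathcal D'$. Each entry of $H'$ is within $\epsilon/p_0$ of the corresponding entry of $H$. The eigenvalue argument of A.3 completes the proof. ∎
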